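# A Short Proof of the O(1/T) Rate for Distributed Unbalanced Optimization Over Nonidentical Regular Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short, self-contained proof of the $O(1/T)$ convergence rate stated by Huang, Fan, and Cheng for the distributed projected subgradient algorithm with row stochastic weights. The setting is theirs: a fixed strongly connected digraph with self-loops, convex local costs with a $\mu$-strongly convex sum, and compact convex local constraint sets with a linearly regular intersection. We show that one iteration dissipates the squared distances between each agent's new state and its neighbors' old states. This single term absorbs both disagreement and infeasibility, so the rate follows from one telescoping sum. It holds for linearly weighted time averages under every step size $Q/(\mu t)$ with $Q\ge4$. An example shows that regularity cannot be omitted.**

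***Index Terms*—Distributed optimization, nonidentical constraints, linear regularity, row stochastic matrix, convergence rate.**

## I. Introduction

In distributed optimization, agents that communicate only with their neighbors minimize a sum of private costs. When each agent also has a private constraint set, the basic method is to average the neighbors' states, take a subgradient step, and project onto the local set [1]. Its analysis must control two coupled errors: the agents disagree, and their states need not be globally feasible.

Several rates are known for nonidentical constraints. With doubly stochastic weights, subgradient averaging attains $O(\ln T/\sqrt T)$ for convex costs [2]. On unbalanced digraphs, push-sum [3] and gradient tracking [4] attain $O(1/T)$ under strong convexity, but both use column stochastic weights. Mai and Abed [5] needed only row stochastic weights and obtained $O(\ln T/\sqrt T)$ for convex costs and regular constraints. For their algorithm, Huang, Fan, and Cheng [6, Theorem 3] gave the $O(1/T)$ rate under strong convexity. That theorem is the subject of this paper. Table I summarizes these results.

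TABLE I
RELATED RESULTS FOR NONIDENTICAL CONSTRAINTS

| Works | Objective | Weight matrix | Convergence |
|---|---|---|---|
| [2] | convex | doubly stochastic | $O(\ln T/\sqrt T)$ |
| [3] | strongly convex | column stochastic | $O(1/T)$ |
| [4] | strongly convex, smooth | row and column stochastic | $O(1/T)$ |
| [5] | convex | row stochastic | $O(\ln T/\sqrt T)$ |
| [6], reproved here | strongly convex | row stochastic | $O(1/T)$ |

The proof in [6], the only one known to us, follows [5] in bounding the disagreement by a geometric convolution of all past step sizes and projection errors. It adds a convolution term to the Lyapunov function and then estimates the resulting double sums in five steps, using three successive threshold times. Even for a common constraint set, the recent last-iterate analysis of Wu et al. [7] begins with a separate convolution bound on the disagreement.

Our proof avoids such a bound by combining ideas from two other settings. For consensus without an objective, Nedić and Liu [8], building on work of Touri, retain the exact decrease of a weighted quadratic function and bound it along paths in the graph; they also treat constrained consensus. For centralized methods with random feasibility steps, Nedić [9] and Nedić and Necoara [10] absorb an error linear in the infeasibility into a negative quadratic term. The concluding weighted summation is standard [10], [11]. The contributions of this paper are as follows.

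1) We prove the theorem of [6] from a single one-step inequality, in which one sum over the edges controls disagreement and infeasibility together. No convolution, augmented Lyapunov function, or threshold time is needed. Both auxiliary lemmas are proved in full.
2) Under the hypotheses of [6], made explicit in Assumptions 1–4, the bound holds for every $T\ge1$ and every step size $Q/(\mu t)$ with $Q\ge4$. This includes the network-dependent choice $Q\ge16$ of [6]. Strong convexity is used only for the sum of the costs.
3) We show by an example that the rate can fail without the regularity condition, which [6] uses but does not list among its assumptions.

Section II fixes the notation and the network model. Section III states the problem, the algorithm, and the two lemmas. Section IV proves the convergence results, Section V gives the example, and Section VI concludes.

## II. Preliminaries

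### A. Notations

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $\partial f$ for the subdifferential of a convex function $f$. For a nonempty closed convex set $S\subseteq\mathbb R^m$, let $P_S$ be the projection onto $S$ and $\mathrm{dist}(v,S)=\|v-P_S(v)\|$. The projection satisfies the optimality condition

$$(v-P_S(v))^{\mathrm T}(z-P_S(v))\le0,\qquad \forall z\in S. \tag{1}$$

A function $f$ is $\mu$-strongly convex on $S$ if, for all $x,z\in S$ and $s\in[0,1]$,

$$f((1-s)x+sz)\le(1-s)f(x)+sf(z)-\tfrac\mu2s(1-s)\|x-z\|^2 .$$

### B. Graph Theory

The agents $\mathcal V=\{1,\dots,N\}$ communicate over a fixed digraph $\mathcal G=(\mathcal V,\mathcal E)$, where $(i,j)\in\mathcal E$ means that $i$ receives from $j$. The digraph may be unbalanced, that is, the in-degree and out-degree of a node may differ.

*Assumption 1:* The digraph $\mathcal G$ is strongly connected and has a self-loop at every node. The nonnegative matrix $W=[w_{ij}]$ satisfies $W\mathbf 1=\mathbf 1$, and $w_{ij}>0$ exactly when $(i,j)\in\mathcal E$.

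## III. Problem Formulation and Algorithm

### A. Problem Formulation

The problem is

$$\min_{\zeta\in\Omega}\ \psi(\zeta):=\sum_{i\in\mathcal V}\psi_i(\zeta),\qquad \Omega=\bigcap_{i\in\mathcal V}\Omega_i. \tag{2}$$

Let $U$ be the convex hull of $\bigcup_i\Omega_i$ and let $B$ be its diameter.

*Assumption 2:* The sets $\Omega_i\subset\mathbb R^m$ are compact and convex, and $\Omega\neq\emptyset$. Each $\psi_i:\mathbb R^m\to\mathbb R$ is convex, and $\psi$ is $\mu$-strongly convex on $\Omega$ with $\mu>0$.

Thus $B<\infty$, and (2) has a unique solution $\varpi^*$, with value $\psi^*$.

*Assumption 3:* All subgradients of each $\psi_i$ at points of $U$ have norm at most $L$. In particular, $\psi_i$ is $L$-Lipschitz on $U$.

*Assumption 4:* There is $R>0$ such that $\mathrm{dist}(\zeta,\Omega)\le R\max_i\mathrm{dist}(\zeta,\Omega_i)$ for all $\zeta\in U$.

*Remark 1:* These assumptions ask for nothing beyond what [6] uses.

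- Assumption 4 is the regularity condition recorded, on all of $\mathbb R^m$, as Lemma 2 of [6]. It is applied in [6, (19)], and $R$ appears in the statement of [6, Theorem 3].
- Self-loops are needed to define the algorithm below, which divides by $y_{ii}(1)=w_{ii}$.
- The sum $\psi$ is $\mu$-strongly convex whenever one $\psi_j$ is, as assumed in [6].
- Assumption 3 is stated on $U$ because a strongly convex function cannot be Lipschitz on all of $\mathbb R^m$. Since $U$ is compact, a suitable $L$ always exists.

### B. Algorithm Design

The distributed projected subgradient (DPSG) algorithm of [5], [6] is, for $t\ge0$,

$$\zeta_i(t+1)=P_{\Omega_i}\Big(u_i(t)-\alpha(t)\frac{g_i(t)}{y_{ii}(t)}\Big),\qquad y_i(t+1)=\sum_{j}w_{ij}y_j(t), \tag{3}$$

where $u_i(t)=\sum_jw_{ij}\zeta_j(t)$ and $g_i(t)\in\partial\psi_i(u_i(t))$. Here $y_i(0)$ is the $i$-th unit vector of $\mathbb R^N$, and $y_{ii}(t)$ is the $i$-th entry of $y_i(t)$. The states $\zeta_i(0)$ and the first step size $\alpha(0)\ge0$ are arbitrary, and

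$$\alpha(t)=\frac{Q}{\mu t},\qquad t\ge1,$$

with a constant $Q>0$. Note that $\zeta_i(t)\in\Omega_i$ for all $t\ge1$.

The first lemma is a weak form of the convergence theorem for finite Markov chains (compare [5, Proposition 1]). We include the classical argument.

*Lemma 1:* Under Assumption 1, there is a positive vector $\sigma$ with $\sigma^{\mathrm T}W=\sigma^{\mathrm T}$ and $\sigma^{\mathrm T}\mathbf 1=1$. Moreover, $y_{ii}(t)>0$ for all $i$ and $t$, and

$$C:=\sup_{t\ge1}\ t\sum_i\Big|\frac{\sigma_i}{y_{ii}(t)}-1\Big|<\infty .$$

*Proof:* We have $y_{ii}(t)=[W^t]_{ii}\ge w_{ii}^t>0$. By Assumption 1, all entries of $W^N$ are at least some $\epsilon>0$. Multiplying a vector by $W$ neither raises its largest entry nor lowers its smallest one. Multiplying it by $W^N$ shrinks the gap between them to at most $1-\epsilon$ times its value. Hence the entries of the $i$-th column of $W^t$ converge geometrically to a common limit $\sigma_i\ge\epsilon$, which gives $C<\infty$. The two identities follow by taking limits in $W^tW=W^{t+1}$ and $W^t\mathbf 1=\mathbf 1$. $\square$

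As in [6], let $\bar\zeta(t)=\sum_i\sigma_i\zeta_i(t)$ and $\varpi(t)=P_\Omega(\bar\zeta(t))$. The analysis uses three nonnegative quantities:

$$\begin{aligned}
V(t)&=\sum_i\sigma_i\|\zeta_i(t)-\varpi^*\|^2,\qquad \Delta(t)=\psi(\varpi(t))-\psi^*,\\
r(t)&=\max_{i\in\mathcal V}\ \max_{s\in\{t,t+1\}}\|\zeta_i(s)-\varpi(t)\|.
\end{aligned}$$

Thus all old and new states lie within $r(t)$ of the feasible point $\varpi(t)$. The second lemma bounds this radius by a sum over the edges.

*Lemma 2:* Let Assumptions 1, 2, and 4 hold. For every $t\ge1$,

$$\sum_{i,j}\sigma_iw_{ij}\|\zeta_i(t+1)-\zeta_j(t)\|^2\ge c\,r(t)^2,\qquad c:=\frac{\min_{(i,j)\in\mathcal E}\sigma_iw_{ij}}{4N^2(1+R)^2}. \tag{4}$$

*Proof:* Let $d=\max_{(i,j)\in\mathcal E}\|\zeta_i(t+1)-\zeta_j(t)\|$. The self-loops give $\|\zeta_i(t+1)-\zeta_i(t)\|\le d$, so $\|\zeta_i(t)-\zeta_j(t)\|\le2d$ on every edge. By strong connectivity, any two states at time $t$ are within $2(N-1)d$ of each other. Hence $\|\zeta_i(t)-\bar\zeta(t)\|\le2(N-1)d$ for all $i$.

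Since $\zeta_i(t)\in\Omega_i$, Assumption 4 gives $\|\bar\zeta(t)-\varpi(t)\|\le2R(N-1)d$. The triangle inequality now yields $r(t)\le2N(1+R)d$. To obtain (4), keep only the term of an edge attaining $d$. $\square$

## IV. Convergence Results

We first prove the one-step inequality, and then deduce convergence and the rate from it. Define

$$M=6NL+\mu B+1,\qquad K=\frac{QM^2}{4c\mu}+2LBC .$$

*Theorem 1:* Let Assumptions 1–4 hold and $\alpha(t)=Q/(\mu t)$ with $Q>0$. For every $t\ge1$,

$$V(t+1)\le\Big(1-\frac{Q}{2t}\Big)V(t)-\frac{Q}{\mu t}\Big(\Delta(t)+r(t)-\frac Kt\Big). \tag{5}$$

*Proof:* Fix $t\ge1$, omit it from the notation, and mark values at time $t+1$ by a superscript $+$. The points $\zeta_i,\zeta_i^+,u_i,\varpi,\varpi^*$ all lie in $U$.

*Step 1: Expand the projection inequality edge by edge.* By (1) and (3),

$$\sum_jw_{ij}(\zeta_j-\zeta_i^+)^{\mathrm T}(\varpi^*-\zeta_i^+)\le\frac{\alpha}{y_{ii}}\,g_i^{\mathrm T}(\varpi^*-\zeta_i^+).$$

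Twice the inner product on the left equals $\|\zeta_i^+-\zeta_j\|^2+\|\zeta_i^+-\varpi^*\|^2-\|\zeta_j-\varpi^*\|^2$. Multiply the inequality by $2\sigma_i$ and sum over $i$. Using $W\mathbf 1=\mathbf 1$, $\sigma^{\mathrm T}W=\sigma^{\mathrm T}$, and Lemma 2, we get

$$cr^2+V^+-V\le2\alpha\sum_i\frac{\sigma_i}{y_{ii}}\,g_i^{\mathrm T}(\varpi^*-\zeta_i^+). \tag{6}$$

*Step 2: Evaluate all costs at $\varpi$.* Since $u_i$ is a convex combination of the $\zeta_j$, we have $\|u_i-\varpi\|\le r$ and $\|u_i-\zeta_i^+\|\le2r$. The subgradient inequality and Assumption 3 give

$$g_i^{\mathrm T}(\varpi^*-\zeta_i^+)\le\psi_i(\varpi^*)-\psi_i(u_i)+2Lr\le\psi_i(\varpi^*)-\psi_i(\varpi)+3Lr .$$

Also $|g_i^{\mathrm T}(\varpi^*-\zeta_i^+)|\le LB$. By Lemma 1, replacing every $\sigma_i/y_{ii}$ by $1$ therefore changes the sum in (6) by at most $LBC/t$. Consequently,

$$V^+\le V-2\alpha\Delta+6NL\alpha r-cr^2+\frac{2LBC\alpha}{t}. \tag{7}$$

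*Step 3: Use strong convexity and absorb the error.* For $s\in(0,1)$, optimality of $\varpi^*$ and strong convexity give

$$0\le\psi((1-s)\varpi^*+s\varpi)-\psi^*\le s\Delta-\tfrac\mu2s(1-s)\|\varpi-\varpi^*\|^2 .$$

Dividing by $s$ and letting $s\to0$ yields $\frac\mu2\|\varpi-\varpi^*\|^2\le\Delta$. Factoring a difference of squares shows that $\|\zeta_i-\varpi^*\|^2-\|\varpi-\varpi^*\|^2\le2Br$. Hence

$$0\le\Delta+\mu Br-\tfrac\mu2V .$$

Adding $\alpha$ times this inequality to (7) gives

$$V^+\le\Big(1-\frac{\mu\alpha}2\Big)V-\alpha(\Delta+r)+\big(M\alpha r-cr^2\big)+\frac{2LBC\alpha}{t}.$$

Finally, $M\alpha r-cr^2\le M^2\alpha^2/(4c)$. Substituting $\alpha=Q/(\mu t)$ proves (5). $\square$

*Remark 2:* The simplification comes from Step 1. In [5, (19)] and [6, (17)], the averaging step is estimated by Jensen's inequality. This discards the variance $\sum_jw_{ij}\|\zeta_j-u_i\|^2$, and the disagreement must then be recovered from the whole history. The edge sum retains this variance, because

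$$\sum_jw_{ij}\|\zeta_i^+-\zeta_j\|^2=\|\zeta_i^+-u_i\|^2+\sum_jw_{ij}\|\zeta_j-u_i\|^2 .$$

*Remark 3:* Inequality (9) of [6] applies strong convexity to every $\psi_i$, although only one local cost is assumed to be strongly convex. Step 3 applies it only to $\psi$, as [7, Lemma 3.8] does for a common constraint set.

*Theorem 2:* Let Assumptions 1–4 hold and $\alpha(t)=Q/(\mu t)$ with $Q>0$. Then $\zeta_i(t)\to\varpi^*$ for every $i\in\mathcal V$.

*Proof:* By (5), the nonnegative sequence $V(t)+\frac{QK}{\mu}\sum_{s\ge t}s^{-2}$ decreases at time $t$ by at least $QV(t)/(2t)$. Hence $V(t)$ converges and $\sum_tV(t)/t<\infty$, so the limit is zero. $\square$

The main theorem uses only Theorem 1. It concerns the averages considered in [6]:

$$\hat\varpi(T)=\frac{2}{T(T+1)}\sum_{t=1}^Tt\,\varpi(t),\qquad \hat\zeta_i(T)=\frac{2}{T(T+1)}\sum_{t=1}^Tt\,\zeta_i(t).$$

*Theorem 3:* Let Assumptions 1–4 hold and $\alpha(t)=Q/(\mu t)$ with $Q\ge4$. For every $i\in\mathcal V$ and $T\ge1$,

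$$\big(\psi(\hat\varpi(T))-\psi^*\big)+\|\hat\zeta_i(T)-\hat\varpi(T)\|\le\frac{2K}{T+1}, \tag{8}$$

where both terms on the left are nonnegative, and

$$|\psi(\hat\zeta_i(T))-\psi^*|\le\frac{2K\max\{1,NL\}}{T+1}. \tag{9}$$

*Proof:* Since $Q\ge4$, we have $t^2(1-\frac Q{2t})\le(t-1)^2$. Multiplying (5) by $\mu t^2/Q$ therefore gives

$$t\big(\Delta(t)+r(t)\big)\le K+\frac\mu Q\Big[(t-1)^2V(t)-t^2V(t+1)\Big].$$

The bracket telescopes, so

$$\sum_{t=1}^Tt\big(\Delta(t)+r(t)\big)+\frac\mu QT^2V(T+1)\le KT. \tag{10}$$

Divide by $T(T+1)/2$. The bound $\|\zeta_i(t)-\varpi(t)\|\le r(t)$ and the convexity of $\psi$ and of the norm give (8). Its first term is nonnegative because $\hat\varpi(T)\in\Omega$. Since $\psi$ is $NL$-Lipschitz on $U$, (9) follows from (8). $\square$

*Remark 4:* Theorem 3 of [6] takes $Q=\max\{G,16\}$ for a problem-dependent constant $G$. For a particular constant $H>0$, it asserts that

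$$\tfrac Q\mu\big(\psi(\hat\varpi(T))-\psi^*\big)+H\|\hat\zeta_i(T)-\hat\varpi(T)\|=O(1/T)$$

and that $|\psi(\hat\zeta_i(T))-\psi^*|=O(1/T)$. The first assertion follows, for any $H>0$, on multiplying (8) by $\max\{Q/\mu,H\}$. The second is (9). In addition, (10) gives the last-iterate bound $V(T+1)\le QK/(\mu T)$.

## V. Example

This section shows that Assumptions 1–3 alone do not imply an $O(1/T)$ bound in (8). We use two tangent discs, a standard example of sets that are not linearly regular.

Take any digraph and weights $w'_{kl}$ satisfying Assumption 1. Replace each node $k$ by twins $k_+$ and $k_-$, and let each twin of $k$ give weight $w'_{kl}/2$ to each twin of $l$. The new network satisfies Assumption 1, and it is unbalanced if the original one is.

Let $\Omega_{k_\pm}\subset\mathbb R^2$ be the closed unit disc centered at $(0,\pm1)$. For every agent, let $\psi_i(\zeta)=\frac12\|\zeta-(1,0)\|^2$ and $\zeta_i(0)=(1,0)$. Assumptions 2 and 3 hold. Since $\Omega=\{0\}$, we have $\hat\varpi(T)=0$.

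We claim that, at each time $t$, the states of twins are mirror images in the horizontal axis, and all first coordinates lie in $[(t+1)^{-1/2},1]$. This is true at $t=0$. Suppose it is true at time $t$. Then twins have the same $y_{ii}(t)$ and the same $u_i(t)=(p,0)$, with $p$ in that interval. Both therefore project the point $(q,0)$, where

$$q=p+\frac{\alpha(t)}{y_{ii}(t)}(1-p)\ge(t+1)^{-1/2}.$$

The two projections are mirror images, with first coordinate $q/\sqrt{1+q^2}\in[(t+2)^{-1/2},1]$. This proves the claim. Averaging the first coordinates gives

$$\|\hat\zeta_i(T)-\hat\varpi(T)\|\ge\frac1{\sqrt{T+1}}$$

for every agent and every choice of nonnegative step sizes. Thus regularity cannot be dropped from Theorem 3 or from its counterpart in [6].

## VI. Conclusion

We have reproved the $O(1/T)$ rate for the weighted averages of the row stochastic DPSG algorithm, for a strongly convex sum and compact, linearly regular constraints over a fixed strongly connected digraph with self-loops. Expanding the projection inequality along the edges produces a quadratic term that absorbs disagreement and infeasibility within the same iteration. What remains is the telescoping argument of the centralized subgradient method. We have not optimized the dependence of the constant $K$ on the network.
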